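# Universal Dynamics of the Collapse Transition in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model driven by the exact empirical score ends on a training point. Biroli, Bonnaire, de Bortoli and Mézard predicted the time of this collapse from an entropy balance. We determine how the collapse happens along a single trajectory. The data are a mixture of strongly log-concave classes, the sample size $n$ diverges at any rate up to exponential in the dimension, and the sampler has any noise level $\gamma>0$. With time measured in nats of information, the entropy criterion holds class by class, up to fluctuations of order $\sqrt{\log n}$. The collapse itself takes only $O(1)$ nats, and the weight of the selected point follows an explicit diffusion that does not depend on the data. Training points compete one at a time. A point that reaches weight $p$ wins with probability $1-(1-p)^{1/\gamma}$, and the number of failed collapses is geometric. There is also a fourth dynamical regime, lasting $(\log\log n)/(2\gamma)$ nats, in which the final point is already the permanent nearest neighbor but has not yet taken over the score.

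## Introduction

Diffusion models generate samples by reversing a noising process [2]. Biroli, Bonnaire, de Bortoli and Mézard [1] divided this reverse dynamics, for the exact empirical score, into three regimes. A trajectory first behaves as noise, then chooses a class (speciation), and finally chooses a training point (collapse). Working at the level of rigor of theoretical physics, they located the collapse at the zero of an excess entropy and related it to condensation in a Random Energy Model. They also measured it in two ways, by cloning trajectories and by recording the last change of nearest neighbor, and found that the two measurements agree.

The location of the transition has since been studied for kernel estimators [3] and for manifold data [4, 5]. Hunt, Kamb and Ganguli [6] derived the criterion for general data, in the form "mutual information equals $\log n$", along with a pointwise version. A local criterion also appears in [7]. From the Yang–Lee zeros at a typical noised point, Paul [8] argued that collapse is a first-order transition, rounded on a time scale $1/d$ in dimension $d$. For the deterministic flow, Wan, Wang, Mishne and Wang [9] proved absorption by a training point at sufficiently small noise. Rigorous windows for speciation are given in [10], and we do not revisit that transition.

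The analyses of the collapse threshold just cited concern the distribution at one time. They do not say whether a trajectory hesitates between training points, how often it approaches one and leaves, or when its nearest neighbor stops changing. We answer these questions with a limit theorem for trajectories. It proves the criterion of [1] for a large class of data and then resolves the transition to a precision of $o(1)$ nats. To our knowledge the limiting process, the commitment law for $\gamma\ne1$ and the fourth regime are new.

We first state the theorem and specialize it to the Gaussian mixture of [1]. We then explain why it extends to other data. Complete proofs are in the SI Appendix.

## Main Results and Setting

The training points $a_1,\dots,a_n\in\mathbb R^d$ are independent with law $P_0=\sum_k\pi_kP_k$, and each carries its class label. We fix $\kappa\ge1$ and assume the following.

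* Each class $P_k$ has a density $e^{-U_k}\le\kappa^d$, and $U_k(a)-|a|^2/(2\kappa)$ is convex. The value $U_k=+\infty$ is allowed.
* The proportions and the class means satisfy $\pi_k\ge1/\kappa$, $|\bar a_k|^2\le\kappa d$, and $|\bar a_k-\bar a_l|^2\ge d/\kappa$ for $k\ne l$.

We write
$$N=\log n,\qquad L=\log\log n,$$
and let $n\to\infty$ with $N\le\kappa d$. This includes both fixed $\alpha=N/d$ and polynomial sample sizes. Probabilities refer jointly to the training set and the sampler.

Let $\Delta_t=1-e^{-2t}$, and let $P_t^e$ be the uniform mixture of the Gaussians $\mathcal N(e^{-t}a_\mu,\Delta_t\mathbf I)$. For fixed $\gamma>0$, the sampler runs from $t=\infty$ to $t=0$ according to
$$dx=\big[x+(1+\gamma)\nabla\log P^e_t(x)\big]\,|dt|+\sqrt{2\gamma}\,dB. \tag{1}$$
Its marginals are $P_t^e$ for every $\gamma$ [11]. The dynamics of [1] is the case $\gamma=1$. The score is an average over the training points, with weights and log-odds
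$$w_\mu(t)=\frac{e^{-|x-e^{-t}a_\mu|^2/2\Delta_t}}{\sum_\nu e^{-|x-e^{-t}a_\nu|^2/2\Delta_t}},\qquad \lambda_\mu=\log\frac{w_\mu}{1-w_\mu}.$$
The *nearest neighbor* is the point of largest weight, that is, the one whose center $e^{-t}a_\mu$ is closest to $x$.

Our clock is the mutual information $I_k(t)$ between a sample of $P_k$ and its noised version. It increases during generation. The excess entropy density of [1], computed for the class $P_k$, equals $(N-I_k(t))/d$. The criterion of [1] for that class is therefore $I_k(t_C)=N$.

To define the limiting process, put $w=e^\lambda/(1+e^\lambda)$ and
$$\beta(\lambda)=(1+\gamma)w-\gamma,\qquad h(\lambda)=1-(1-w)^{1/\gamma},\qquad \beta_\star=\beta+2\gamma h'/h.$$
Let $X$ solve
$$dX_\theta=\beta_\star(X_\theta)\,d\theta+\sqrt{2\gamma}\,dW_\theta,\qquad X_0=-L. \tag{2}$$
For $\gamma=1$ we have $\beta_\star\equiv1$, so $X$ is a Brownian motion with drift.

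**Theorem.** *With probability tending to one, the trajectory converges to a training point $a_\star$. Let $\lambda_\star$ be its log-odds and $I_\star$ the clock of its class. In the order of generation, let $t_\star$ be the last time at which its weight equals $1/2$, and let $\hat t$ be the last time at which it is not the unique nearest neighbor.*

1. ***Location.*** *The variables $(I_\star(t_\star)-N)/\sqrt N$ are tight.*

2. ***Universal profile.*** *With probability tending to one, there are times $t_1>t_2$ such that $\lambda_\star(t_1)=-L$, $\lambda_\star(t_2)=L/100$, and $\lambda_\star>0$ on $(0,t_2]$. The sampler can be coupled with (2) so that*
$$\sup_{t_2\le t\le t_1}\big|\lambda_\star(t)-X_{I_\star(t)-I_\star(t_1)}\big|\to0\quad\text{in probability.}$$

3. ***One point at a time.*** *With probability tending to one, the second largest weight stays below $N^{-1/7}$ along the entire trajectory.*

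4. ***Failed collapses.*** *Fix $p\in(0,1)$. The number of upcrossings of $[N^{-1/8},p]$ by the largest weight converges in law to a geometric variable on $\{1,2,\dots\}$ with success probability*
$$1-(1-p)^{1/\gamma}. \tag{3}$$

5. ***Fourth regime.*** *The nearest neighbor is fixed before the collapse, and*
$$\frac{\gamma\,[I_\star(t_\star)-I_\star(\hat t\,)]-\frac12\log\log n}{\sqrt{\log\log n}}\ \Longrightarrow\ \mathcal N(0,1). \tag{4}$$

6. ***Cloning.*** *For $\gamma=1$, let $\phi_C(t)$ be the probability that two trajectories cloned at time $t$ end on the same training point. Then $\sup_t|\phi_C(t)-\mathbb P(\hat t\ge t)|\to0$.*

Part 1 is the criterion of [1], stated for trajectories and with an error term. Part 6 explains why the two measurements of [1] agree: the cloning curve is asymptotically the tail function of the last change of neighbor. Part 5 shows that, on a finer scale, this last change and the collapse are separate events.

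## Analysis of Gaussian mixtures

Take two classes $\mathcal N(\pm m,\sigma^2\mathbf I)$ of equal weight, with $\sigma$ fixed and $|m|^2$ proportional to $d$. Both have the clock $I(t)=\frac d2\log(1+\sigma^2e^{-2t}/\Delta_t)$.

**Collapse time.** The equation $I(t_C)=N$ gives the formula of [1],
$$t_C=\frac12\log\Big(1+\frac{\sigma^2}{n^{2/d}-1}\Big).$$

**Corollary.** *Let $V=d(1-n^{-2/d})$. For every $\gamma>0$,*
$$\frac{\sqrt V}{\Delta_{t_C}}\,(t_\star-t_C)\Longrightarrow\mathcal N(0,1),\qquad \frac{2\gamma V}{\Delta_{t_C}\log\log n}\,(\hat t-t_\star)\to1\ \text{ in probability.}$$

**Time scales.** At fixed $\alpha$, the transition thus contains three scales.

| Phenomenon | Nats | Diffusion time |
|---|---|---|
| Spread of the collapse time between trajectories | $\sqrt d$ | $d^{-1/2}$ |
| Delay between the last change of neighbor and collapse | $\log d$ | $(\log d)/d$ |
| Growth of the winning weight from $0.01$ to $0.99$ | $1$ | $1/d$ |

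The last scale is the one found at a typical point in [8]. The first is the width of the cloning curve.

## Generalization to log-concave classes

This section is a guide to the proof.

**An exact equation.** For any dataset, each $\lambda_\mu$ is a time-changed diffusion with drift $\beta$, plus an error proportional to $1-\gamma$. For $\gamma=1$ this is the classical filtering equation, and the weights are the martingales of stochastic localization [12]. Their local times bound the time spent at each level of weight. That bound involves only marginals, so it transfers to every $\gamma$.

**Competitors are sparse.** The error is small unless a second point has appreciable weight. We show that the log-likelihood of a posterior sample, smoothed by an exponential variable, has a log-concave density. A computation with three posterior samples bounds the height of this density by order $N^{-1/2}$. The leading competitors therefore typically have weight about $N^{-1/2}$. This is the familiar logarithmic correction to the extremes of a Random Energy Model [14]. The winner must climb $\frac12\log N$ further after passing them, at speed $\gamma$, which gives (4).

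**Conditioning on winning.** The function $h$ is harmonic for the diffusion with drift $\beta$, and (2) is its Doob transform. We prove that the corresponding change of measure describes the winning point in total variation. For $\gamma=1$, the mean $1/p$ in part 4 is that of the martingale contests of Aldous and Shkolnikov [13]. In their setting, the geometric law arises when contestants are examined in sequence.

## Discussion

The collapse of a trajectory resembles nucleation. Single training points repeatedly gain weight and lose it, until one of them takes over. In the condensed phase of a Random Energy Model several states share the weight, as happens for kernel estimators evaluated at fresh test points [3]. By part 3, a generated trajectory never sees this sharing.

It was argued in [1] that the collapse criterion is the same for all samplers with the same marginals. Part 1 confirms this for every $\gamma>0$. Formulas (3) and (4) show what the marginals do not determine. For example, a point that reaches half of the weight wins with probability $3/4$ at $\gamma=1/2$, with probability $1/2$ at $\gamma=1$, and with probability about $0.29$ at $\gamma=2$.

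The theorem does not cover learned scores or the deterministic case $\gamma=0$. We have not optimized the exponent $1/7$. The fourth regime grows very slowly with $n$, so it will be short at practical sample sizes.

## References

1. G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. arXiv:2402.18491.
2. Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
3. G. Biroli, M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807.
4. B. Achilli, L. Ambrogioni, C. Lucibello, M. Mézard, E. Ventura. Memorization and generalization in generative diffusion under the manifold hypothesis. arXiv:2502.09578.
5. A. J. George, R. Veiga, N. Macris. Analysis of diffusion models for manifold data. arXiv:2502.04339.
6. H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
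7. C. Merger, S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390.
8. M. K. Paul. Yang-Lee zeros in machine learning: speciation and collapse in generative diffusion models. arXiv:2612.02062.
9. Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.
10. M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
11. M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
12. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory 68, 2022.
13. D. Aldous, M. Shkolnikov. Fluctuations of martingales and winning probabilities of game contestants. Electron. J. Probab. 18, 2013.
14. A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. Ann. Probab. 30, 2002.
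15. T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory 39, 1993.
16. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
17. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1999.
18. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51, 2005.
19. A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.

---

# Supplementary Information (SI) Appendix

Constants $c,C>0$ depend only on $\kappa$ and $\gamma$, and $n$ is large. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

## A. Exact identities

Set $r=e^{-t}/\sqrt{\Delta_t}$, $u=\log r$ and $Y=x/\sqrt{\Delta_t}$. Then $du=-dt/\Delta_t$, so $u$ increases during generation. Equation (1) becomes
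$$dY=\Big[(1+\gamma)\,r\sum_\mu w_\mu a_\mu-\gamma Y\Big]du+\sqrt{2\gamma}\,dB. \tag{5}$$
The filtration includes the training set. Since $Y$ is a stationary Ornstein–Uhlenbeck process plus a term that vanishes as $u\to-\infty$, all weights start at $1/n$.

Let $\varphi$ be the standard Gaussian density, and put
$$\rho(y)=\int\varphi(y-ra)P_0(da),\qquad \ell(a,y)=\log\frac{\varphi(y-ra)}{\rho(y)},\qquad Z=\frac1n\sum_\mu e^{\ell(a_\mu,Y)}.$$
Thus $w_\mu=e^{\ell(a_\mu,Y)-N}/Z$. Under the *replica law* $\mathbb P^{\rm rep}$, the variable $y$ has density $\rho$, and $a,a',a''$ are independent samples from the posterior $e^{\ell(\cdot,y)}P_0$. Define $\rho_k$, $\ell_k$ and $\mathbb P_k$ in the same way from $P_k$. On the event that all replicas considered belong to class $k$, the law $\mathbb P^{\rm rep}$ is dominated by $\mathbb P_k$.

At a fixed time, the joint law of the data and $Y$ has density $Z$ relative to the law under which $Y\sim\rho$ is independent of the data. This is the usual change of measure of channel resolvability [15]. For $F\ge0$ it gives
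$$\begin{gathered}\mathbb E\sum_\mu w_\mu F(a_\mu,Y)=\mathbb E^{\rm rep}F(a,y),\qquad \mathbb P(Z\le m)\le m,\\ \mathbb E\Big[Z\sum_{\mu\ne\nu}w_\mu w_\nu F(a_\mu,a_\nu,Y)\Big]\le\mathbb E^{\rm rep}F(a,a',y).\end{gathered} \tag{6}$$

For each $\mu$, consider the weights $w_{\nu|\mu}=w_\nu/(1-w_\mu)$ of the other points. Let $H_\mu$ be their entropy and $a_{|\mu}=\sum_{\nu\ne\mu}w_{\nu|\mu}a_\nu$ their barycenter. Put
$$b_\mu=r(a_\mu-a_{|\mu}),\qquad v_\mu=r^2\sum_{\nu\ne\mu}w_{\nu|\mu}|a_\nu-a_{|\mu}|^2,\qquad R_\mu=\sum_{\nu\ne\mu}w_{\nu|\mu}^2.$$

**Lemma 1.** *With $\xi_\mu=\lambda_\mu+H_\mu+\frac12(v_\mu-|b_\mu|^2)$,*
$$d\lambda_\mu=\big[\beta(\lambda_\mu)|b_\mu|^2+(1-\gamma)\xi_\mu\big]du+\sqrt{2\gamma}\,b_\mu\cdot dB. \tag{7}$$

*Proof.* Write $z=Y-ra_\mu$, and drop the index from $b,v,H,\xi$. Differentiating $\lambda_\mu=\log\varphi(z)-\log\sum_{\nu\ne\mu}\varphi(Y-ra_\nu)$ gives
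$$\nabla\lambda_\mu=b,\qquad \operatorname{tr}\nabla^2\lambda_\mu=-v,\qquad \partial_u\lambda_\mu=z\cdot b-ra_{|\mu}\cdot b+v.$$
The drift in (5) equals $ra_{|\mu}+\beta(\lambda_\mu)b-\gamma z$. Itô's formula yields (7) with $\xi=z\cdot b+v$.

Now average the identity $\log(w_\mu/w_\nu)=rz\cdot(a_\mu-a_\nu)+\frac{r^2}2|a_\mu-a_\nu|^2$ with the weights $w_{\nu|\mu}$. This gives $\lambda_\mu+H=z\cdot b+\frac12(|b|^2+v)$, so the two expressions for $\xi$ agree. ∎

**Lemma 2.** *For every $\gamma$, every $f\ge0$ and every $m\in(0,\infty]$,*
$$\mathbb E\int\sum_\mu w_\mu f(\lambda_\mu)|b_\mu|^2\,\mathbf 1\{Z\le m\}\,du\le\min(1,m)\int f(\lambda)\,d\lambda.$$

*Proof.* The left side depends only on one-time marginals, so we may take $\gamma=1$. In the time $s=r^2$, the process $rY$ then has the law of $sa_\iota+W_s$, where $\iota$ is a uniform index, and $w$ is the posterior law of $\iota$ [12]. Each $w_\mu$ is a martingale, and by (7),
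$$d\langle w_\mu\rangle=2w_\mu^2(1-w_\mu)^2|b_\mu|^2du.$$

The process $1/Z$ is the likelihood ratio of the path law with prior $P_0$ to the path law with the empirical prior. It is a positive martingale of mean one. Hence the first time $\sigma$ at which $Z\le m$ satisfies $\mathbb P(\sigma<\infty)\le\min(1,m)$.

By Tanaka's formula and the bound $(w-p)_+\le(1-p)w$, the expected local time at level $p$ after $\sigma$, summed over $\mu$, is at most $2(1-p)\mathbb P(\sigma<\infty)$. Apply the occupation formula to the function $f(\lambda)/(2w(1-w)^2)$, and use $d\lambda=dw/(w(1-w))$. ∎

## B. Estimates for the population

We use the following facts about a law whose potential is $K^{-1}$-strongly convex [16, 17]. Its covariance is at most $K\mathbf I$. A 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2K}$. Finally, $\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{K|\nabla G|^2}$.

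The posterior of class $k$ has $K=(r^2+1/\kappa)^{-1}$. Let $m_k(y)$ and $C_k(y)$ be its mean and covariance. Then $\nabla m_k=rC_k$ and $\nabla\log\rho_k=rm_k-y$. We have $I_k=\mathbb E_k\ell_k$, and the I-MMSE identity [18] states that
$$D_k:=\frac{dI_k}{du}=r^2\,\mathbb E_k|a-m_k(y)|^2.$$

The entropy of $a$ given $y$ is at least $-d\log\kappa-\frac d2\log(1+\kappa r^2)$. Since Gaussians maximize entropy at given variance,
$$\frac{c\,r^2d}{1+\kappa r^2}\le D_k\le\kappa r^2d. \tag{8}$$

The density bound also gives $\mathbb P(|a_1-a_2|\le\varepsilon\sqrt d)\le(C\varepsilon)^d$. Taking $\varepsilon=c(1+r)^{-1/2}$, we get a constant $c_1>0$ such that, for all $r$,
$$\mathbb Ee^{-r^2|a_1-a_2|^2/8}\le2(1+r^2)^{-c_1d}. \tag{9}$$

Because $N\le\kappa d$, we can fix $r_1^2=cN/d$ and $r_2^2=CN/d$ so that, for every $k$,
$$I_k\le N/2\ \text{ at }r_1,\qquad I_k\ge2N\ \text{ at }r_2,\qquad c_1d\log(1+r_2^2)\ge2N.$$
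On $[r_1,r_2]$ we have $r\le C$ and $cN\le D_k\le CN$.

**Lemma 3.** *(a) For $r\le r_2$ and $0\le x\le\sqrt N$,*
$$\mathbb P_k\big(|\ell_k-I_k|>x\sqrt N\big)+\mathbb P_k\big(\big|r^2|a-a'|^2-2D_k\big|>x\sqrt N\big)\le Ce^{-cx^2}.$$

*(b) Let $p_k=\pi_k\rho_k/\rho$, so that $\ell=\ell_k+\log(p_k/\pi_k)$. For $r\in[r_1,r_2]$, the class $k$ of $a$ satisfies $p_k(y)>1/2$, except with $\mathbb P^{\rm rep}$-probability at most $Ce^{-cN}$.*

*Proof.* (a) Write $y=ra+z$ with $z$ standard Gaussian. As a function of $(a,z)$,
$$\nabla_z\ell_k=r(a-m_k),\qquad \nabla_a\ell_k=r(y-rm_k).$$
The map $m_k$ is $\kappa r$-Lipschitz and has mean $\bar a_k$, so $|m_k(y)|\le C(\sqrt d+|y|)$. Hence both $G=\ell_k$ and $G=r^2|a-m_k|^2$ satisfy
$$|\nabla G|\le Cr(\sqrt d+|a|+|z|).$$
It follows that $\mathbb Ee^{s(G-\mathbb EG)}\le e^{Cs^2N}$ for $|s|\le c$. This gives the stated tail for both functions.

Given $(a,y)$, the cross term $r^2(a-m_k)\cdot(a'-m_k)$ is centered and subgaussian, with variance proxy $r^2|a-m_k|^2$. This proxy is at most $CN$, except with probability $Ce^{-cN}$. Expanding $|a-a'|^2$ completes (a).

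(b) The noised class means are at distance at least $c\sqrt N$, and projections of $y$ within a class are subgaussian with bounded proxy. The nearest-mean classifier therefore errs with probability at most $Ce^{-cN}$. The expectation of $1-p_k(y)$ at the true class is at most twice the Bayes error. Apply Markov's inequality. ∎

**Lemma 4.** *For $r\in[r_1,r_2]$ and any interval $A$ of length $|A|\ge1$,*
$$\mathbb P_k\big(\ell_k(a,y)\in A\big)\le\frac{C|A|}{\sqrt N},\qquad \mathbb P_k\big(\ell_k(a,y)\in A,\ \ell_k(a',y)\in A\big)\le\frac{C|A|^2}N.$$

*Proof.* Fix $y$, and set
$$q(x)=e^xP_k\{a:\ell_k(a,y)\ge x\},\qquad q^*(y)=\sup_xq(x).$$
The function $q$ is the density of $\ell_k(a,y)-E$, where $a$ is a posterior sample and $E$ is an independent standard exponential. In particular $q^*\le1$. The posterior probability that $\ell_k\in[x,x+1]$ is at most $e\,q(x)$. It therefore suffices to prove that $\mathbb E_k(q^*)^2\le C/N$.

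Since $\ell_k$ is concave in $a$, and marginals of log-concave functions are log-concave [19], the density $q$ is log-concave. Let $l$ be the length of the interval $\{q\ge q^*/e\}$. For $s\ge1$, the set $\{q\ge q^*e^{-s}\}$ has length at most $sl$. Hence $1=\int q\le Clq^*$. Three independent samples of $q$ therefore lie within distance one of each other with probability at least $c(q^*)^2$.

We now bound the average of this probability over $y$. Condition on the three replicas and the three exponentials. The density of $y$ is then proportional to
$$\varphi(y-ra)\,\varphi(y-ra')\,\varphi(y-ra'')/\rho_k(y)^2.$$
Its potential has Hessian $\mathbf I+2r^2C_k(y)$, which lies between $\mathbf I$ and $3\mathbf I$. Expanding at the mode shows that its conditional density on any affine plane is at most $3/(2\pi)$. The same bound follows for its projection on any plane.

The two differences between the values of $\ell_k$ are affine in $y$, with gradients $r(a-a')$ and $r(a-a'')$. By Lemma 3(a), their Gram determinant is $(3+o(1))D_k^2$, except with negligible probability. Outside this exception, the two differences have joint density at most $C/N$. Thus $c\,\mathbb E_k(q^*)^2\le C/N$. ∎

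## C. Geometry of the competing points

Call a point $\mu$ *active* if $|\lambda_\mu|\le3L$. Then $w_\mu$ and $1-w_\mu$ are both at least $N^{-3}/2$. Write $k(\mu)$ for its class. The window
$$\mathcal W_k=\{u:|I_k-N|\le2L\sqrt N\}$$
has length at most $CL/\sqrt N$.

Call a time $u$ *good* if no point is active, or if all active points belong to one class $k$, with $u\in\mathcal W_k$, and each of them satisfies
$$\begin{gathered}|\ell_k(a_\mu,Y)-N|\le3L^2,\\ \big||b_\mu|^2-D_k(1+R_\mu)\big|+\big|v_\mu-D_k(1-R_\mu)\big|+H_\mu\le CL^2\sqrt N.\end{gathered} \tag{10}$$
Other times are *bad*. At a good time, an active point satisfies
$$cN\le|b_\mu|^2\le CN,\qquad e_\mu:=|\xi_\mu|+\big||b_\mu|^2-D_{k(\mu)}\big|\le C\big(NR_\mu+L^2\sqrt N\big). \tag{11}$$
We use the same definition of $e_\mu$ at all times. Put
$$\Gamma_u=\mathbf 1\{u\text{ bad}\}\sum_{\mu\text{ active}}\big(N+|b_\mu|^2+e_\mu\big).$$

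**Lemma 5.** *Both $\sup_u\mathbb P(u\text{ bad})$ and $\mathbb E\int\Gamma_u\,du$ are negligible.*

*Proof.* There are at most $2N^3$ active points. Each has $H_\mu\le N$ and $|b_\mu|^2+v_\mu\le CN^3r^2\sum_\nu w_\nu|a_\nu|^2$. By (6) and Cauchy–Schwarz,
$$\mathbb E\Gamma_u\le CN^6(N+r^2d)\,\mathbb P(u\text{ bad})^{1/2}. \tag{12}$$
We bound the probability in four ranges. In each range, the bound makes the integral of (12) negligible.

*The range $r^2d\le e^{-\sqrt N}$.* The expected relative entropy of $w$ from the uniform law is a mutual information across a Gaussian channel, so it is at most $Cr^2d$. By Pinsker's inequality, an active point exists with probability at most $CN^6r^2d$.

*The remaining range below $r_1$.* Its length in $u$ is $O(\sqrt N)$. If $Z\ge e^{-L^2}$, an active point has $\ell\ge N-2L^2$. But $\ell\le\ell_k+\log\kappa$ and $I_k\le N/2$. By (6) and Lemma 3(a), an active point exists with probability at most $Ce^{-L^2}$.

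*The range $r\ge r_2$.* Use $w_\mu w_\nu\le\sqrt{w_\mu w_\nu}$, integrate over $Y$, and apply (9). This gives
$$\mathbb E\sum_{\mu\ne\nu}w_\mu w_\nu\le n\,\mathbb Ee^{-r^2|a_1-a_2|^2/8}\le2(1+r^2)^{-c_1d/2}. \tag{13}$$
An active point exists with probability at most $CN^3$ times this bound. The integral of (12) over this range is at most $CN^8e^{-N/2}$.

*The range $[r_1,r_2]$.* Its length in $u$ is bounded. Call a point of class $k$ typical if $p_k(Y)>1/2$ and $|\ell_k-I_k|\le L\sqrt N$. Call a pair of distinct points of class $k$ atypical if $|r^2|a_\mu-a_\nu|^2-2D_k|>L^2\sqrt N$. By (6), Lemma 3 and Markov's inequality, the following hold with probability at least $1-Ce^{-cL^2}$.

* We have $Z\ge e^{-L^2}$. If an active point exists, we also have $Z\le e^{L^2}$, by the last bound of (6) with $F=1$.
* The atypical points have total weight at most $e^{-cL^2}$.
* The sum of $w_\mu w_\nu$ over atypical pairs is at most $e^{-L^2}$.

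A union bound also gives $|a_\mu|^2\le Cd$ for all $\mu$, except with probability $1/n$. Then all the quantities $r^2|a_\mu-a_\nu|^2$ are at most $CN$.

On these events, let $\mu$ be active. It is typical, and all typical points share its class $k$. The identity $\ell(a_\mu,Y)=N+\log(w_\mu Z)$ gives the first line of (10), and hence $u\in\mathcal W_k$. Every typical point has $\log(1/w_\nu)\le CL\sqrt N$. The other points contribute negligibly to the entropy, so $H_\mu\le CL\sqrt N$. Finally,
$$|b_\mu|^2+v_\mu=r^2\sum_{\nu}w_{\nu|\mu}|a_\mu-a_\nu|^2=2D_k+O(L^2\sqrt N),$$
$$2v_\mu=r^2\sum_{\nu\ne\nu'}w_{\nu|\mu}w_{\nu'|\mu}|a_\nu-a_{\nu'}|^2=2D_k(1-R_\mu)+O(L^2\sqrt N).$$
This proves (10). ∎

Set $\lambda_+=L/100$ and $J=[-2L,\lambda_+]$.

**Lemma 6.** *(a) For $N^{-2}\le p\le1$,*
$$\mathcal O(p):=\mathbb E\int N\sum_{\mu\text{ active}}w_\mu\mathbf 1\Big\{\max_{\nu\ne\mu}w_\nu\ge p\Big\}du\le CL^3(p\sqrt N)^{-1/2}.$$

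*(b) We have $\ \mathbb E\int\sum_\mu w_\mu e_\mu\mathbf 1\{\lambda_\mu\in J\}\,du\le N^{-1/7}$.*

*(c) Let $1/N\le p\le1$. Consider stopping times $\sigma_j$, with indices $\mu_j$ known at time $\sigma_j$. Suppose that, whenever $\sigma_j<\infty$, both $\mu_j$ and some other point have weight at least $p$ at that time. Suppose also that $\lambda_\mu$ visits $-2L$ between any two of these times with the same index $\mu$. Then*
$$\mathbb E\sum_jw_{\mu_j}(\sigma_j)\mathbf 1\{\sigma_j<\infty\}\le CL^3(p\sqrt N)^{-1/2}.$$

*Proof.* (a) Bad times contribute negligibly. By (11) and Lemma 2, good times with $Z\le m$ contribute at most $CLm$.

At the remaining times, the second point $\nu$ is also active. Both points belong to one class $k$ and satisfy the first line of (10). Bound the indicator by the sum of $Zw_\nu/(mp)$ over such $\nu$. By (6) and Lemma 4, the contribution is at most
$$\sum_k|\mathcal W_k|\,\frac N{mp}\,\frac{CL^4}N\le\frac{CL^5}{mp\sqrt N}.$$
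Choose $m=L^2(p\sqrt N)^{-1/2}$.

(b) Take $p=N^{-1/6}$. If $\lambda_\mu\in J$, then
$$R_\mu\le2pe^{\lambda_+}+\mathbf 1\{\max_{\nu\ne\mu}w_\nu\ge p\}.$$
By (11), Lemmas 2 and 5, and part (a), the expectation is at most
$$CL\big(N^{-1/6+1/100}+L^2N^{-1/2}\big)+CL^3N^{-1/6}.$$
This is below $N^{-1/7}$ for large $n$.

(c) Follow the two points from $\sigma_j$ until the first time $\sigma_j'$ at which one of the following happens:

* a time $c_0/N$ has elapsed;
* $\int_{\sigma_j}\Gamma\,du$ reaches $c_0$;
* one of the two log-odds has moved by one.

Both points remain active until then. By (7) and (11), their accumulated drifts and quadratic variations are at most $Cc_0$. For a small constant $c_0$, Doob's inequality shows that the third case has conditional probability at most $1/2$. The conditional expectation of $\int_{\sigma_j}^{\sigma_j'}(N+\Gamma)\,du$ is therefore at least $c_0/2$.

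On this interval the two weights change by a factor less than three, and intervals with the same index are disjoint. Multiply by $w_{\mu_j}(\sigma_j)$ and sum over $j$. The result is the bound $C\mathcal O(p/3)+C\,\mathbb E\int\Gamma\,du$. ∎

**Proof of part 3.** Apply Lemma 6(c) to the first time the second largest weight reaches $p=N^{-1/7}$. This time is finite with probability at most $CL^3p^{-3/2}N^{-1/4}=CL^3N^{-1/28}$. ∎

## D. Asymptotic stochastic process for the winning point

Direct differentiation gives $\gamma h''+\beta h'=0$ and $0<h'\le h\le Cw$. By (7),
$$dh(\lambda_\mu)=(1-\gamma)h'\xi_\mu\,du+\sqrt{2\gamma}\,h'\,b_\mu\cdot dB. \tag{14}$$
By Lemma 6(b), the expected absolute drift in (14), summed over all points and all times spent in $J$, is $O(N^{-1/7})$.

We also have
$$\beta_\star(\lambda)=w\coth\frac{\log(1+e^\lambda)}{2\gamma}-\gamma(1-w)\ge\gamma(1-w)>0,$$
using $\coth x\ge1/x$ and $\log(1+e^\lambda)\le e^\lambda$. The limits of $\beta_\star$ at $-\infty$ and $+\infty$ are $\gamma$ and $1$. Expanding at both ends gives
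$$c\le\beta_\star\le C,\qquad |\beta_\star'(\lambda)|\le Ce^{-c|\lambda|},\qquad |\beta_\star(\lambda)-\gamma|\le Ce^\lambda. \tag{15}$$
Since the drift is bounded below, $X$ spends bounded expected time in each unit interval. In particular, $\mathbb E\int_0^\infty e^{-c|X_\theta|}d\theta\le C$.

### D.1 Irreversibility

A *fall* is a passage of some $\lambda_\mu$ from $\lambda_+$ down to $0$. Choose a smooth function $\psi\ge0$ that equals $1-h$ below $\lambda_+-1$ and vanishes above $\lambda_+$. We can arrange that $|\psi'|+|\psi''|\le Ce^{-\lambda_+/\gamma}$ in between.

Apply Itô's formula to $\psi(\lambda_\mu)$ on the successive stretches that begin at a visit to $\lambda_+$ and end at the next visit to $0$. A completed stretch increases $\psi$ by $2^{-1/\gamma}$, and an incomplete one by a nonnegative amount. On these stretches $w_\mu\ge1/2$, and the drift is at most
$$Ce^{-\lambda_+/\gamma}|b_\mu|^2\mathbf 1\{\lambda_+-1\le\lambda_\mu\le\lambda_+\}+C|\xi_\mu|\mathbf 1\{\lambda_\mu\in J\}.$$
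The martingale part is bounded in mean square, by Lemma 2. Lemmas 2 and 6(b) now give
$$\mathbb E\,\#\{\text{falls}\}\le Ce^{-\lambda_+/\gamma}+CN^{-1/7}\to0. \tag{16}$$

By (13), the function $1-\max_\mu w_\mu$ is almost surely integrable at $u=+\infty$. Hence some point reaches $\lambda_+$. If there is no fall, this point $a_\star$ keeps more than half of the weight forever, and $\sum_\mu w_\mu a_\mu-a_\star$ is integrable at infinity. By (5),
$$d(Y/r)=(1+\gamma)\Big(\sum_\mu w_\mu a_\mu-Y/r\Big)du+\sqrt{2\gamma}\,e^{-u}dB.$$
Thus $Y/r\to a_\star$, and so $x(t)\to a_\star$.

### D.2 Change of measure

An *attempt* of $\mu$ begins when $\lambda_\mu$ reaches $-L$ for the first time since it was last at or below $-2L$. It ends when $\lambda_\mu$ reaches an endpoint of $J$. It is *successful* if that endpoint is $\lambda_+$. At least one attempt succeeds, and a fall separates any two consecutive successes. By (16),
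$$\mathbb E\,\#\{\text{successful attempts}\}=1+o(1). \tag{17}$$

Index the attempts by $i=(\mu,j)$, and let $S_i$ be their starting times. During an attempt, put $\theta=\int_{S_i}^u|b_\mu|^2$. Let $\eta=N^{-1/20}$. Stop at the first time $T_i$ at which the attempt ends, or $\theta=L^2$, or $\int_{S_i}^ue_\mu=\eta$. This time is finite because $I_k\to\infty$. Call the attempt *clean* if $\lambda_\mu(T_i)=\lambda_+$.

On $[S_i,T_i]$, define $M_i$ by
$$M_i(S_i)=h(-L),\qquad dM_i=M_i\sqrt{2\gamma}\,\frac{h'}h(\lambda_\mu)\,b_\mu\cdot dB.$$
It is a martingale, since $h'/h\le1$ and $\theta\le L^2$. By (14),
$$M_i=h(\lambda_\mu)\,e^{O(\eta)}. \tag{18}$$

Define a measure on stopped attempts by
$$\mathbb Q(F)=\sum_i\mathbb E\big[\mathbf 1\{S_i<\infty\}\,M_i(T_i)\,F_i\big],$$
where $F_i$ is determined at time $T_i$. For adapted $f_\mu\ge0$, the martingale property and (18) give
$$\mathbb Q\Big(\int_S^Tf_\mu\,du\Big)\le C\,\mathbb E\int\sum_\mu w_\mu f_\mu\mathbf 1\{\lambda_\mu\in J\}\,du. \tag{19}$$

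Fix $i$ and normalize its part of $\mathbb Q$. Girsanov's theorem and a time change give a Brownian motion $W$, extended independently past the stopping time, such that
$$\lambda_\mu=-L+\int_0^\theta\beta_\star(\lambda_\mu)\,d\theta'+\sqrt{2\gamma}\,W_\theta+O(\eta) \tag{20}$$
up to $T_i$.

**Lemma 7.** *The measure $\mathbb Q$ is within $o(1)$ in total variation of the law of the first successful attempt. That attempt is clean with probability tending to one.*

*Proof.* By (20) and $\beta_\star\ge c$, only a fraction $o(1)$ of the mass of each attempt is stopped at $-2L$ or at $\theta=L^2$. This holds uniformly in $i$. By (19) and Lemma 6(b), the total mass stopped by the error condition is at most $CN^{-1/7}/\eta=o(1)$.

On a clean attempt, (18) gives $M_i(T_i)=1+o(1)$. By (17), the clean mass is at most $1+o(1)$. Applying these bounds first to finitely many attempts shows that $\mathbb Q$ has mass at most $1+o(1)$. Consequently $\mathbb Q(\text{not clean})=o(1)$.

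It remains to count the attempts that are not clean but succeed after $T_i$. Apply optional stopping to (14), from $T_i$ to the end of the attempt. By (18), their expected number is at most
$$C\,\mathbb Q(\text{not clean})+CN^{-1/7}=o(1).$$
Hence $\mathbb Q(F)=\mathbb E\sum_{i\text{ successful}}F_i+o(1)$, uniformly over $|F|\le1$. Equation (17) completes the proof. ∎

### D.3 Proof of part 2

Under normalized $\mathbb Q$, let $X$ solve (2) with the Brownian motion of (20). While $|\lambda_\mu-X|\le1$, equations (15) and (20) and Gronwall's inequality give
$$|\lambda_\mu-X_\theta|\le C\eta\exp\Big(C\int_0^\infty e^{-c|X_{\theta'}|}\,d\theta'\Big).$$
The right side tends to zero in probability. With probability tending to one, the bound therefore holds up to $T$.

The clock $\theta$ differs from $I_k(u)-I_k(S)$ by at most $\eta$. The modulus of continuity of $X$ at scale $\eta$ on $[0,L^2+1]$ also tends to zero in probability. Lemma 7 transfers this coupling to the first successful attempt. By (16), that attempt belongs to $a_\star$, and $\lambda_\star$ stays positive after it. Take $t_1$ and $t_2$ to be the times corresponding to $S$ and $T$. ∎

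## E. Failed collapses, the fourth regime and the collapse time

Write $u_\star$ and $\hat u$ for the times corresponding to $t_\star$ and $\hat t$.

**Proof of part 4.** Let $\sigma_j$ be the time at which the $j$-th upcrossing is completed. Almost surely $\sigma_1<\infty$. From $\sigma_j$, follow the leading point until its weight equals $N^{-1/8}$ or its log-odds equals $\lambda_+$. One of these occurs almost surely, by (13). At the two endpoints, $h$ equals $o(1)$ and $1-o(1)$. Optional stopping in (14) gives
$$\mathbb P(\sigma_j<\infty,\ \text{exit at }\lambda_+)=\big[1-(1-p)^{1/\gamma}\big]\mathbb P(\sigma_j<\infty)+o(1).$$
If the exit is at $\lambda_+$ and there is no fall, no further upcrossing occurs. If the exit is at $N^{-1/8}$ and the event of part 3 holds, the largest weight has returned to $N^{-1/8}$, so another upcrossing follows. Therefore
$$\mathbb P(\sigma_{j+1}<\infty)=(1-p)^{1/\gamma}\,\mathbb P(\sigma_j<\infty)+o(1).$$
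Induction on $j$ gives the geometric law. ∎

**Proof of part 5.** Put $y_\pm=-L/2\pm L^{1/3}$. We first locate $\hat u$ within the successful attempt.

*The last change is not early.* Consider the $\theta$-time during which the attempting point is the unique nearest neighbor and has $\lambda_\mu\le y_-$. At most one point has this property at any time, and its weight is at most $e^{y_-}$. By (19), (11) and Lemma 5, the $\mathbb Q$-integral of this time is at most
$$Ce^{y_-}N\sum_k|\mathcal W_k|+o(1)\le CLe^{-L^{1/3}}+o(1)\to0.$$
By (20), the passage from the first visit to $y_--1$ to the first visit to $y_-$ takes a $\theta$-time that is bounded away from zero in probability. So the point fails to be the unique nearest neighbor at some time in this passage. By Lemma 7, with probability tending to one, $\hat u$ is no earlier than the first visit to $y_--1$.

*The last change is not late.* Let $\sigma_i$ be the first time in $[S_i,T_i]$ at which $\lambda_\mu\ge y_+$ and $\mu$ is not the unique nearest neighbor. At that time $\mu$ and another point both have weight at least $e^{y_+}/2$. By (18) and Lemma 6(c),
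$$\mathbb Q(\sigma\le T)\le C\,\mathbb E\sum_iw_\mu(\sigma_i)\mathbf 1\{\sigma_i<\infty\}\le CL^3e^{-L^{1/3}/2}\to0.$$
By (20) and $\beta_\star\ge c$, the probability that the log-odds returns to $y_+$ after reaching $y_++L^{1/3}$ tends to zero. By (16), the same is true of a fall after $T$. Hence, with probability tending to one, $\hat u$ precedes the first visit to $y_++L^{1/3}$.

*The passage time.* In the clock $I_\star$, these two first visits are $O_{\mathbb P}(L^{1/3})$ apart. The last zero of $\lambda_\star$ is within $O_{\mathbb P}(1)$ of its first zero in the attempt. Until $X$ reaches $1$, (15) gives
$$\big|X_\theta-(-L+\gamma\theta+\sqrt{2\gamma}\,W_\theta)\big|\le C\int_0^\infty e^{-|X_{\theta'}|}d\theta'=O_{\mathbb P}(1).$$
Thus $I_\star(t_\star)-I_\star(\hat t\,)$ equals, up to $O_{\mathbb P}(L^{1/3})$, the time needed by a Brownian motion with drift $\gamma$ and variance rate $2\gamma$ to advance by $L/2$. This passage time has mean $L/(2\gamma)$ and variance $L/\gamma^2$. It has stationary independent increments in the distance, so the central limit theorem gives (4). ∎

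**Proof of parts 1 and 6.** By (6), (10) and Lemmas 4 and 5,
$$\sup_u\mathbb E\sum_{\mu\text{ active}}w_\mu\le CL^2/\sqrt N. \tag{21}$$
By (18) and Lemma 7, a fixed time $u$ therefore lies in the successful attempt with probability $o(1)$, uniformly in $u$. Both $u_\star$ and $\hat u$ lie in that attempt with probability tending to one.

Suppose there is no fall. Before the successful attempt, no log-odds exceeds $3L$. After it, the winner has weight above $1/2$, and by (21) it is active at time $u$ with probability $o(1)$. Consequently, uniformly in $u$,
$$\mathbb P(u_\star\le u,\ a_\star\text{ in class }k)=\mathbb E\sum_{\mu:\,k(\mu)=k}w_\mu\mathbf 1\{\lambda_\mu>3L\}+o(1). \tag{22}$$
The same formula holds with $\hat u$ in place of $u_\star$.

For $\gamma=1$, the endpoint of each clone has conditional law $w$, so $\phi_C=\mathbb E\sum_\mu w_\mu^2$. By (21), this equals the sum of (22) over $k$, up to $o(1)$. This proves part 6.

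For part 1, use the probability measure $\mathbb E\sum_\mu w_\mu(\cdot)$. By (6), both $Z\ge2/N$ and $Z(1-w_\mu)\le N$ hold outside a set of measure $3/N$. Moreover,
$$\ell(a_\mu,Y)-N=\log(w_\mu Z)=\lambda_\mu+\log\big(Z(1-w_\mu)\big).$$
Together with (21), this shows that the events $\{\lambda_\mu>3L\}$ and $\{\ell(a_\mu,Y)>N-L\}$ differ by a set of measure $o(1)$. For $u\in\mathcal W_k$, Lemmas 3(b) and 4 turn (22) into
$$\mathbb P(u_\star\le u,\ a_\star\text{ in class }k)=\pi_k\,\mathbb P_k(\ell_k>N)+o(1). \tag{23}$$
Evaluate (23) at $I_k=N\pm x\sqrt N$, apply Lemma 3(a), and sum over $k$. This gives
$$\limsup_n\mathbb P\big(|I_\star(t_\star)-N|>x\sqrt N\big)\le Ce^{-cx^2},$$
which proves part 1. ∎

**Proof of the Corollary.** For a Gaussian class, write $y=ra+z$ and $g=(y-r\bar a_k)/\sqrt{1+\sigma^2r^2}$. Then
$$\ell_k-I=\tfrac12(|g|^2-|z|^2)=\tfrac12(g-z)\cdot(g+z).$$
The vectors $g-z$ and $g+z$ are independent. Hence $\ell_k-I$ has the law of
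$$(1-e^{-2I/d})^{1/2}\sum_{j=1}^dG_jG_j',$$
with independent standard Gaussians $G_j,G_j'$.

At $I=N+x\sqrt V$, its variance is $(1+o(1))V$. Since $d\to\infty$, (23) and the central limit theorem give $(I(t_\star)-N)/\sqrt V\Rightarrow\mathcal N(0,1)$. Finally, $|dI/dt|=(1+o(1))V/\Delta_{t_C}$ throughout the window. This converts the last limit, and part 5, into the stated limits in $t$. ∎
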